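\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Np}{\mathcal{N}_{\mathrm{p}}}
\newcommand{\Nas}{\mathcal{N}_{\mathrm{as}}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xn}{x^{\eps}_{\lfloor n_\eps\rfloor}}
\newcommand{\cond}[1]{$[\mathbf{#1}]$}

\title{How Long Can SGD Run? Exact Time Scales for\\ Convergence to a Local Minimum}
\author{Claude}
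\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic Gradient Descent (SGD) with step size $\eps$ is started in the basin of a local minimum and stopped after $n_\eps\gg1/\eps$ iterations. For every centered noise distribution and in every dimension, we determine exactly which horizons $n_\eps$ guarantee that the output converges to this minimum as $\eps\downarrow0$, in probability and almost surely. Both criteria use one explicit function of the noise tail, and neither the tail nor the horizon has to be regular. For example, $n_\eps=\eps^{-p}$ gives almost sure convergence if and only if the noise has a finite $p$-th moment, and Gaussian noise allows every horizon $e^{o(1/\eps)}$. This strengthens the convergence theorems of Dudukalov et al.\ (2025) and disproves their conjecture that almost sure convergence ends at $\eps^{-2}$. The criteria remain sufficient for state-dependent martingale noise. At a nondegenerate minimum we also find the exact almost sure rate for polynomial horizons, under a moment condition that is necessary and sufficient.
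\end{abstract}

\section{Introduction}

Which minimum of a nonconvex loss is returned by Stochastic Gradient Descent (SGD) depends on how long the algorithm runs. With a small step size the iterates first follow the gradient flow to the bottom of the initial basin, and they remain there until a rare fluctuation removes them. The waiting time is exponential in the inverse step size for Gaussian-type noise \citep{FW,AIMM}. It is polynomial for regularly varying noise \citep{WOR}, a model suggested by measurements in deep learning \citep{SSG}. In this paper we ask, for an arbitrary noise distribution, how many iterations can be made without losing the initial minimum.

Let $g=\nabla f$ be the gradient of a loss function on $\RR^d$. We study the sequence
\begin{equation}\label{sgd}
x_k^\eps=x_{k-1}^\eps-\eps g(x_{k-1}^\eps)+\eps\xi_k,\qquad x_0^\eps=x,\qquad k\in\mathbb N,
\end{equation}
where the noise is centered and has tail $H(u)=\PP(|\xi_1|>u)$. The same noise sequence drives all step sizes, so one can ask whether $\xn$ tends to the minimum $m$ almost surely (a.s.) as the continuous parameter $\eps$ tends to zero.

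Our starting point is the work of \citet{DLLPPT}. Their Theorems 2.1 and 2.3 concern $d=1$ and horizons with $\eps n_\eps\to\infty$. For regularly varying tails of index $\alpha\in(1,2)$ they prove convergence in probability when $n_\eps H(1/\eps)\to0$, and a.s.\ convergence for slightly shorter horizons. For finite variance they prove convergence in probability when $n_\eps=o(\eps^{-2})$, and a.s.\ convergence when $n_\eps=o(\eps^{-2}/\ln\ln(1/\eps))$. They conjecture that a.s.\ convergence fails beyond $\eps^{-2}$, even for light tails.

We replace these sufficient conditions by necessary and sufficient ones. From $H$ we build a function $T$, defined in \eqref{T}, which plays the role of the lifetime of a minimum. Let $\eps_k$ be the largest step size whose run lasts at least $k$ iterations. Then convergence holds in every landscape
\begin{align*}
\text{in probability}&\iff n_\eps/T(c/\eps)\to0\ \text{ for all }c>0,\\
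\text{almost surely}&\iff \textstyle\sum_k 1/T(c/\eps_k)<\infty\ \text{ for all }c>0.
\end{align*}
The scale $\eps^{-2}$ has no special role. It appears when the noise is summed over the whole run. The drift, however, erases the past in $O(1/\eps)$ steps, so only sums over windows of this length matter. Reduction to such windows is the classical idea of the ODE method \citep{KC}. The main work here is to estimate the window sums from both sides for an arbitrary distribution, and to turn these estimates into exact criteria for a continuum of step sizes.

Section~\ref{s:suff} defines the two classes of horizons and states the convergence theorem. Section~\ref{s:nec} shows that neither class can be enlarged and computes them in the standard cases. Section~\ref{s:rate} gives the exact a.s.\ rate. Earlier work is discussed in Section~\ref{s:rel}, and all proofs are in the appendices.

\section{Main Results}

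\subsection{Admissible Time Scales}\label{s:suff}

We write $|\cdot|$ for the Euclidean norm and $B(m,r)$ for an open ball. The probability space is complete. The map $g:\RR^d\to\RR^d$ is Borel and need not be a gradient. The basin of $m$ is described as follows.
\begin{itemize}
\item[\cond{B}] The map $g$ is locally bounded on an open set $D\ni m$. There is a continuous function $V:D\to[0,\infty)$ with compact sublevel sets, which vanishes only at $m$, is $C^1$ on $D\setminus\{m\}$, and satisfies $\inf_Q\ip{\nabla V}{g}>0$ for each compact $Q\subset D\setminus\{m\}$.
\end{itemize}
This covers the one-dimensional basins of \citet{DLLPPT}, which are intervals on which $f'$ is bounded and, away from $m$, continuous and nonzero. Indeed, take $V=\varphi^2$, where $\varphi:D\to\RR$ is an increasing diffeomorphism with $\varphi(m)=0$. In any dimension, if $g$ is locally Lipschitz and $m$ is an asymptotically stable equilibrium of $\dot x=-g(x)$, then \cond{B} holds on the whole domain of attraction, by the converse Lyapunov theorem \citep[Theorem 4.17]{Kh}.

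Our basic assumption on the noise is the following.
\begin{itemize}
\item[\cond{H}] The vectors $\xi_k$ are independent and identically distributed (i.i.d.), $\EE|\xi_1|<\infty$ and $\EE\xi_1=0$. We put $Y=|\xi_1|$ and $H(u)=\PP(Y>u)$.
\end{itemize}
In the convergence theorem we also allow $\xi_k$ in \eqref{sgd} to be replaced by $\xi_k(x_{k-1}^\eps)$, under the next condition. It contains \cond{H} as a special case.
\begin{itemize}
\item[\cond{M}] The continuous random fields $\xi_k(\cdot)$ are adapted to a filtration $(\cF_k)$, and $\EE[\xi_k(y)\mid\cF_{k-1}]=0$ for $y\in D$. There is an integrable variable $Y\ge0$ with tail $H$ such that, for each compact $Q\subset D$ and all $k\ge1$, $u\ge0$, $r>0$,
\[
\PP\Big(\sup_{Q}|\xi_k|>\sigma_Qu\Bigm|\cF_{k-1}\Big)\le H(u),\qquad
\EE[\omega_k(Q,r)\mid\cF_{k-1}]\le\bar\omega(Q,r).
\]
Here $\omega_k(Q,r)=\sup\{|\xi_k(y)-\xi_k(z)|:y,z\in Q,\ |y-z|\le r\}$, the numbers $\sigma_Q>0$ and $\bar\omega(Q,r)$ are nonrandom, and $\bar\omega(Q,r)\to0$ as $r\downarrow0$.
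\end{itemize}

For $u,v\ge1$ define
\begin{equation}\label{T}
h(v)=\min\{vH(v),e^{-1}\},\qquad
q(u)=\max\Big\{e^{-u},\ \sup_{1\le v\le u}h(v)^{u/v}\Big\},\qquad
T(u)=\frac{u}{q(u)},
\end{equation}
and put $T(u)=T(1)$ for $u<1$. To interpret this, consider how $u$ noise terms can add up to a quantity of order $u$. Each of $u/v$ consecutive groups of $v$ terms may contain a jump larger than $v$, which has probability about $h(v)^{u/v}$. The choice $v=u$ is a single big jump, while $e^{-u}$ corresponds to a small bias in all the terms. Thus $T(u)$ is the waiting time for the most likely of these scenarios.

Let $\cN$ be the set of functions $n_\eps\ge0$ on $(0,1]$ that are bounded on each interval $[\eps',1]$ and satisfy $\eps n_\eps\to\infty$ as $\eps\downarrow0$. For $n\in\cN$ the numbers
\[
\eps_k=\sup\{\eps\in(0,1]:n_\eps\ge k\},\qquad k\ge1,
\]
are positive, nonincreasing, and tend to zero. Set
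\begin{align*}
\Np&=\Big\{n\in\cN:\ \lim_{\eps\downarrow0}\frac{n_\eps}{T(c/\eps)}=0\text{ for all }c>0\Big\},\\
\Nas&=\Big\{n\in\cN:\ \sum_{k\ge1}\frac1{T(c/\eps_k)}<\infty\text{ for all }c>0\Big\}.
\end{align*}

\begin{theorem}\label{t:suff}
Assume \cond{B} and either \cond{H} or \cond{M}. Let $K\subset D$ be compact, let $k_\eps\le n_\eps$ be integers with $\eps k_\eps\to\infty$, and put
\[
R_\eps=\sup_{x\in K}\ \max_{k_\eps\le k\le n_\eps}|x_k^\eps-m|.
\]
\begin{enumerate}
\item[$(1)$] If $n\in\Np$, then $R_\eps\to0$ in probability as $\eps\downarrow0$.
\item[$(2)$] If $n\in\Nas$, then $R_\eps\to0$ a.s.\ as $\eps\downarrow0$.
\end{enumerate}
In particular, $\xn\to m$ in the corresponding sense for any initial points $x_0^\eps\in K$.
\end{theorem}

\subsection{Optimality of the Time Scales}\label{s:nec}

The first part of the next theorem says that $\Np$ and $\Nas$ are the largest classes for which the last assertion of Theorem~\ref{t:suff} is true. The other two parts are converses in a fixed landscape.

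\begin{theorem}\label{t:nec}
Assume \cond{H} with $\PP(\xi_1\ne0)>0$, and let $n\in\cN$.
\begin{enumerate}
\item[$(1)$] If $n\notin\Np$ (respectively, $n\notin\Nas$), there is a smooth $f$, with Lipschitz gradient and a nondegenerate local minimum $m$, such that $\xn$ does not converge to $m$ in probability (respectively, a.s.), even for $x=m$.
\end{enumerate}
Now fix any $g$ satisfying \cond{B} and any initial point. Suppose that $\xi_1$ is unbounded, or that $g$ is continuous at $m$ with $g(m)=0$.
\begin{enumerate}
\item[$(2)$] If $n\notin\Np$, then $\max_{n_\eps/2\le k\le n_\eps}|x_k^\eps-m|$ does not tend to zero in probability.
\item[$(3)$] If $n\notin\Nas$, the function $n_\eps$ is continuous, and $g$ has at most linear growth, then
\[
\limsup_{\eps\downarrow0}|\xn-m|>0\quad\text{a.s.}
\]
\end{enumerate}
\end{theorem}

If either the tail or the horizon is mildly regular, the criteria can be stated without $T$. Put $N(u)=n_{1/u}$ for $u\ge1$ and $N(u)=0$ for $u<1$.

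\begin{corollary}\label{c:expl}
Let $n\in\cN$. Suppose that $N$ is nondecreasing and that one of the following holds:
\begin{enumerate}
\item[$(a)$] $H>0$ and $\sup_{u\ge1}H(u)/H(2u)<\infty$, as is the case for every regularly varying tail;
\item[$(b)$] for large $u$, the function $N(u)/u$ is nondecreasing and $u^{-1}\ln(N(u)/u)$ decreases to zero.
\end{enumerate}
Then
\begin{align}
n\in\Np&\iff n_\eps H(c/\eps)\to0\ \text{ for all }c>0,\label{crit1}\\
n\in\Nas&\iff \EE N(CY)<\infty\ \text{ for all }C>0.\label{crit2}
\end{align}
Under $(a)$ it is enough to check $c=C=1$. Separately, if $\EE e^{\lambda Y}<\infty$ for some $\lambda>0$, then
\begin{equation}\label{crit3}
\Np=\Nas=\{n\in\cN:\eps\ln n_\eps\to0\}.
\end{equation}
\end{corollary}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Horizon $n_\eps$ & In probability & Almost surely\\
\midrule
$\eps^{-1}\ln(1/\eps)$ & $H(u)\,u\ln u\to0$ & $\EE|\xi_1|\ln^+|\xi_1|<\infty$\\
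$\eps^{-p}$, $p>1$ & $u^pH(u)\to0$ & $\EE|\xi_1|^p<\infty$\\
$\exp(\eps^{-\beta})$, $0<\beta<1$ & $u^{-\beta}\ln H(u)\to-\infty$ & $u^{-\beta}\ln H(u)\to-\infty$\\
\bottomrule
\end{tabular}
\caption{Necessary and sufficient conditions, under \cond{H}, for $\xn\to m$ in every landscape. They follow from case $(b)$ of Corollary~\ref{c:expl}.}
\end{table}

\begin{remark}
\begin{enumerate}
\item (Comparison.) Both classes are closed under passing to a smaller horizon in $\cN$. Hence case $(a)$ contains Theorem 2.1 of \citet{DLLPPT}. Case $(b)$ contains their Theorem 2.3, since finite variance gives a.s.\ convergence for every $n_\eps=O(\eps^{-2})$ in $\cN$.

\item (The conjectured barrier.) The conjecture in their Remarks 2.2 and 2.4, that a.s.\ convergence fails beyond $\eps^{-2}$, is false. A regularly varying tail of index $\alpha>2$ admits $n_\eps=\eps^{-p}$ for all $p\in(1,\alpha)$, and Gaussian noise admits every subexponential horizon. What is true is that $2$ is the largest exponent that works for all finite-variance distributions at once.

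\item (Mini-batches.) If $f$ is an average of finitely many $C^1$ losses and the batches are drawn independently and uniformly, then \cond{M} holds with $Y\equiv1$. So mini-batch SGD converges a.s.\ whenever $1/\eps\ll n_\eps\le e^{o(1/\eps)}$.

\item (Intermediate jumps.) In general $T(u)$ is not comparable to $\min\{1/H(u),ue^u\}$. Let $\xi_1$ have atoms at $\pm v_i$ with masses proportional to $v_i^{-3}$, where $v_1=2$ and $v_{i+1}=\exp(v_i^3)$. For $u=v_i^2$, any fixed $c>0$ and large $i$, we have $1/H(cu)>e^u$. Yet the choice $v=v_i/2$ in \eqref{T} gives $\ln T(u)=O(\sqrt u\ln u)$.

\item (Sharp minima.) Parts $(2)$ and $(3)$ of Theorem~\ref{t:nec} need some assumption that lets the noise overcome the drift. For $f(x)=|x|$ and $|\xi_1|\le1/2$, the iterates eventually stay within $O(\eps)$ of zero forever.
\end{enumerate}
\end{remark}

\subsection{Oscillations Around a Minimum}\label{s:rate}

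At a nondegenerate minimum the typical error of SGD with finite-variance noise is of order $\sqrt\eps$. Along one realization of the noise, some step sizes produce larger errors. The following law of the single logarithm describes them exactly.

\begin{theorem}\label{t:rate}
Assume \cond{B} and \cond{H}, and let $g(y)=A(y-m)+o(|y-m|)$ as $y\to m$, with $g(m)=0$ and $A$ symmetric positive definite. Let $x\in D$, $p>1$, $n_\eps=\eps^{-p}$ and
\[
\zeta_\eps=\frac{\xn-m}{\sqrt{2(p-1)\,\eps\ln(1/\eps)}}.
\]
\begin{enumerate}
\item[$(1)$] Suppose that
\begin{equation}\label{lai}
\EE\Big(\frac{|\xi_1|^2}{\ln(e+|\xi_1|)}\Big)^p<\infty.
\end{equation}
Let $\Sigma$ be the covariance matrix of $\xi_1$ and $\Gamma=\int_0^\infty e^{-tA}\Sigma e^{-tA}\,dt$. Then a.s.\ $\zeta_\eps$ is bounded as $\eps\downarrow0$, and its set of limit points is the ellipsoid $\cE=\{\Gamma^{1/2}w:|w|\le1\}$.
\item[$(2)$] If \eqref{lai} fails, then $\limsup_{\eps\downarrow0}|\zeta_\eps|=\infty$ a.s.
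\end{enumerate}
\end{theorem}

\begin{remark}
The numerical evidence for the $\eps^{-2}$ conjecture \citep[Figure 2]{DLLPPT} uses $f(x)=x^2/2$, standard Gaussian noise and $n_\eps=\eps^{-3}$. In this example Theorem~\ref{t:rate} gives
\[
\limsup_{\eps\downarrow0}\frac{|\xn|}{\sqrt{2\eps\ln(1/\eps)}}=1\quad\text{a.s.}
\]
So the oscillations exceed the iterated-logarithm envelope by an unbounded factor, but their amplitude still tends to zero.
\end{remark}

\section{Related work and discussion}\label{s:rel}

\textbf{Exit times.} For regularly varying noise of any index $\alpha>1$ and sufficiently regular drift, \citet{WOR} and \citet{WR} find the limit law of the exit time from a basin. The threshold $1/H(1/\eps)$ for convergence in probability in that setting should be attributed to them. Sub-Gaussian noise is treated by large deviations in \citet{AIMM}, and L\'evy-driven equations with Weibull-type jumps in \citet{IPW}. Within their classes of distributions these works identify constants that our criteria do not see. Our criteria cover every integrable distribution, and they control all small step sizes simultaneously.

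\textbf{Almost sure convergence.} For a single run with decreasing steps $\gamma_k$, the window condition of \citet{KC} is verified under moment and sub-Gaussian assumptions by \citet{Be}. Recently \citet{NNNM} proved convergence under a global drift condition when the noise has a conditional $p$-th moment, $\sum\gamma_k=\infty$ and $\sum\gamma_k^p<\infty$. The series defining $\Nas$ is a constant-step counterpart of such conditions, and it is exact for each distribution. For instance, under \cond{H} with $\EE|\xi_1|^p<\infty$ it admits $\eps_k=k^{-1/p}$, although $\sum\eps_k^p=\infty$. For constant steps, \citet{WWN} obtain an a.s.\ bound of order $\sqrt\eps$ across step sizes, up to a logarithmic factor that they do not claim to be sharp. Theorem~\ref{t:rate} gives the exact factor and constant in the model \eqref{sgd} with polynomial horizons.

\textbf{Increments of random walks.} Our results have classical prototypes for moving sums of i.i.d.\ variables. The $p$-th moment appears in the strong law of \citet{Ch} for delayed sums, and the exponential boundary in the law of \citet{ER}. Condition \eqref{lai} is the one in the law of the single logarithm of \citet{La}, and the truncation in Appendix~\ref{a:rate} follows the usual proofs of that law. Lemma~\ref{l:up} uses truncated exponential moments in the manner of \citet{FN}. Two-sided tail bounds for arbitrary i.i.d.\ sums were obtained by \citet{HK}, and a supremum over the number of large summands occurs in the moment estimates of \citet{Lat}. We prove directly the form that we need, in which the two bounds differ only by a constant factor and a dilation of the argument.

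\section{Conclusion}

For additive i.i.d.\ noise, the horizons on which SGD is guaranteed to return the minimum of its initial basin are exactly $\Np$ for convergence in probability and $\Nas$ for almost sure convergence. The classes depend on the noise only through the tail of its norm. For polynomial horizons they reduce to a weak and a strong moment condition, and under \eqref{lai} the almost sure error at a nondegenerate minimum has exact order $\sqrt{\eps\ln(1/\eps)}$. For state-dependent noise we have proved sufficiency only. A converse there would need a lower bound on the noise near the minimum.

\appendix

\section{Technical Results}

This appendix contains the estimates on the noise. Appendices~\ref{a:suff}, \ref{a:nec} and \ref{a:rate} then prove the results of Sections~\ref{s:suff}, \ref{s:nec} and \ref{s:rate}, in that order.

\subsection{The Function $T$}

Since $\EE Y<\infty$, we have $vH(v)\to0$. Fix $v_0\ge1$ such that $h(v)=vH(v)$ for all $v\ge v_0$.

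\begin{lemma}\label{l:T}
\begin{enumerate}
\item[$(i)$] On $[v_0,\infty)$ the function $T$ is nondecreasing, $H(u)\le1/T(u)$ and $T(u)\le ue^u$.
\item[$(ii)$] Let $\phi:[1,\infty)\to[0,e^{-1}]$, $\phi_i=\sup_{[2^i,2^{i+1}]}\phi$ and $\Phi(u)=\sup_{1\le v\le u}\phi(v)^{u/v}$. If $\phi(v)\to0$, then $\Phi(u)\to0$. If $\sum_i\phi_i<\infty$, then $\sum_j\Phi(2^j)<\infty$.
\item[$(iii)$] $\sum_jq(2^j)=\sum_j2^j/T(2^j)<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
$(i)$ The two bounds follow from $q(u)\ge h(u)$ and $q(u)\ge e^{-u}$. Let $u'\ge u\ge v_0$. Then $e^{-u'}/u'\le e^{-u}/u$, and $h(v)^{u'/v}/u'\le h(v)^{u/v}/u$ for $v\le u$. For $u<v\le u'$ we have $h(v)^{u'/v}/u'\le vH(v)/u'\le H(u)\le1/T(u)$. Hence $1/T(u')\le1/T(u)$.

$(ii)$ The first claim follows from $\Phi(u)\le\max\{e^{-\sqrt u},\sup_{v\ge\sqrt u}\phi(v)\}$. Since $\phi(v)^{u/v}\le\phi(v)e^{1-u/v}$ for $v\le u$, we have $\Phi(2^j)\le\sum_{i<j}\phi_i\exp(1-2^{j-i-1})$ for $j\ge1$. Summing over $j$ gives the second claim.

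$(iii)$ Apply $(ii)$ to $\phi=h$. Here $\sum_i\phi_i\le\sum_i2^{i+1}H(2^i)<\infty$, because $\EE Y<\infty$.
\end{proof}

For $n\in\cN$ and $j\ge0$ let $I_j=\{k\ge1:2^{-j-1}<\eps_k\le2^{-j}\}$. These are consecutive finite intervals, possibly empty, that partition $\mathbb N$. By the monotonicity of $T$,
\begin{equation}\label{dyadic}
n\in\Nas\iff\sum_j\frac{|I_j|}{T(c2^j)}<\infty\quad\text{for all }c\in\{1,\tfrac12,\tfrac14,\dots\}.
\end{equation}

\subsection{Sums over One Window}

\begin{lemma}\label{l:up}
Let $Z_k$ be adapted random vectors such that $\PP(|Z_k|>\sigma u\mid\cF_{k-1})\le H(u)$ for some $\sigma>0$ and all $k\ge1$, $u\ge0$. Put $\bar S_k=\sum_{j\le k}(Z_j-\EE[Z_j\mid\cF_{j-1}])$. For every $\beta>0$ and every sufficiently small $c>0$ there is $C$ such that, for all large integers $L$,
\[
\sup_{k\ge0}\PP\Big(\max_{l\le L}|\bar S_{k+l}-\bar S_k|>\beta L\Big)\le Cq(cL).
\]
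\end{lemma}

\begin{proof}
We may take $\sigma=1$ and $k=0$, and prove the bound with $3\beta$ in place of $\beta$. By stochastic domination, $\EE[\psi(|Z_j|)\mid\cF_{j-1}]\le\EE\psi(Y)$ for every nondecreasing $\psi\ge0$. Choose $B\ge v_0$ with $e^{-B}\le\beta/4$, and then $y_0\ge1$ with $e^B\EE[Y;Y>y_0]\le\beta/4$. Write
\[
Z_j=Z_j\ind\{|Z_j|\le y_0\}+Z_j\ind\{|Z_j|>y_0\}.
\]
Apply the maximal Azuma--Hoeffding inequality to each coordinate of the first parts. Their conditionally centered partial sums exceed $\beta L$ in norm by time $L$ with probability at most $C_1e^{-c_1L}$. The conditional means of the second parts have total norm at most $\beta L$. It remains to bound the probability that $\sum_{j\le L}|Z_j|\ind\{|Z_j|>y_0\}>\beta L$.

Let $c\le\min\{c_1,\beta/4\}$ and $w=cL\ge v_0$. Define $\theta\in(0,1/2]$ by $q(w)=e^{-2\theta w}$. By \eqref{T},
\[
H(v)\le v^{-1}e^{-2\theta v}\qquad\text{for }v_0\le v\le w.
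\]
Put $W_j=\min\{|Z_j|,w\}\ind\{|Z_j|>y_0\}$, which is a nondecreasing function of $|Z_j|$. For $y\ge0$,
\[
e^{\theta\min\{y,w\}}-1\le\theta e^By+\int_{\{B/\theta<v<w\}}\theta e^{\theta v}\ind\{y>v\}\,dv.
\]
As $B/\theta\ge v_0$, it follows that
\[
\EE[e^{\theta W_j}-1\mid\cF_{j-1}]\le\theta e^B\EE[Y;Y>y_0]+\int_{B/\theta}^\infty\frac{\theta e^{-\theta v}}v\,dv
\le\theta\Big(\frac\beta4+\frac{e^{-B}}B\Big)\le\frac{\theta\beta}2.
\]
Markov's inequality gives $\PP(\sum_{j\le L}W_j>\beta L)\le e^{-\theta\beta L/2}\le e^{-2\theta w}=q(w)$. Finally, $\PP(\max_{j\le L}|Z_j|>w)\le LH(w)\le q(w)/c$ and $e^{-c_1L}\le e^{-w}\le q(w)$. So $C=C_1+1+1/c$ suffices.
\end{proof}

Under \cond{H} we write $S_l=\xi_1+\dots+\xi_l$ and $\cF_l=\sigma(\xi_1,\dots,\xi_l)$.

\begin{lemma}\label{l:low}
Assume \cond{H}, and let $b>0$ satisfy $H(b)>0$. There is $C_0\ge1$ such that, for all large $L$,
\[
\pi_L:=\PP\Big(\max_{l\le L}|S_l|>bL\Big)\ge\frac{q(C_0L)}{2C_0}=\frac{L}{2T(C_0L)}.
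\]
\end{lemma}

\begin{proof}
We bound $\pi_L$ from below in three ways.

\emph{One jump.} The event occurs if $|\xi_j|>2bL$ for some $j\le L$. Since $LH(2bL)\to0$, we get $\pi_L\ge LH(2bL)/2$ for large $L$.

\emph{A constant bias.} There is a unit vector $\mathbf e$ with $p_0=\PP(\ip{\xi_1}{\mathbf e}>b)>0$. Hence $\pi_L\ge p_0^L$.

\emph{Jumps of size $v$.} Let $a=4b\sqrt d$, $v\ge a$ and $\ell=\lfloor v/a\rfloor\ge v/(2a)$. One of the $2d$ signed coordinate vectors $\mathbf e$ satisfies $p_v=\PP(\ip{\xi_1}{\mathbf e}>v/\sqrt d)\ge H(v)/(2d)$. The $\ell$ events
\[
\Big\{\ip{\xi_j}{\mathbf e}>v/\sqrt d,\quad \max_{i\le\ell,\,i\ne j}|\xi_i|\le v/\sqrt d,\quad |S_\ell-\xi_j|\le b\ell\Big\},\qquad j\le\ell,
\]
are disjoint, and each implies $\ip{S_\ell}{\mathbf e}>3b\ell$. By the law of large numbers and $vH(v)\to0$, there is $v_1\ge\max\{1,a\}$ such that each has probability at least $p_v/2$ when $v\ge v_1$. For such $v$,
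\[
\PP(\ip{S_\ell}{\mathbf e}>3b\ell)\ge\frac{vH(v)}{8ad}\ge h(v)^{C_2},
\]
where $C_2\ge1$ is chosen with $e^{1-C_2}\le1/(8ad)$. If also $v\le aL$, then $\ell\le L$, and $\lfloor L/\ell\rfloor$ consecutive groups of length $\ell$ have total length at least $L/2$. Requiring the last event in each group gives
\[
\pi_L\ge h(v)^{C_2L/\ell}\ge h(v)^{2aC_2L/v},\qquad v_1\le v\le aL.
\]

Take $C_0=\max\{1,2aC_2,v_1\ln(1/p_0)\}$ and consider the terms that define $q(C_0L)$. The term $e^{-C_0L}$ and the terms with $v\le v_1$ are at most $e^{-C_0L/v_1}\le p_0^L\le\pi_L$. The terms with $v_1\le v\le aL$ are at most $\pi_L$ by the last display. The terms with $aL<v\le C_0L$ are at most $vH(v)\le C_0LH(2bL)\le2C_0\pi_L$.
\end{proof}

\subsection{Sums over All Windows}

\begin{lemma}\label{l:win}
In the setting of Lemma~\ref{l:up}, let
\[
\Delta_\eps=\eps\max\{|\bar S_l-\bar S_k|:\ 0\le k\le l\le n_\eps,\ l-k\le1/\eps\}.
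\]
As $\eps\downarrow0$, we have $\Delta_\eps\to0$ in probability if $n\in\Np$, and a.s.\ if $n\in\Nas$.
\end{lemma}

\begin{proof}
Fix $\beta>0$, and let $c$ in Lemma~\ref{l:up} be a negative power of two. Call a block $\{k+1,\dots,k+L\}$ \emph{bad} if the event in that lemma occurs. If the block is not bad, the increment of $\bar S$ over any of its subintervals has norm at most $2\beta L$.

Let $n\in\Np$ and $L=\lceil1/\eps\rceil$. For small $\eps$, cover $[1,n_\eps]$ by at most $2n_\eps/L$ consecutive blocks of length $L$. The probability that one of them is bad is at most $2Cc\,n_\eps/T(c/\eps)\to0$. If none is bad, then $\Delta_\eps\le4\beta\eps L\le8\beta$, because a window meets at most two blocks.

Let $n\in\Nas$. Cut each $I_j$ into consecutive pieces of length $2^j$ and at most one shorter piece. Give each of these pieces the weight $2^j$, and call it bad if the block of length $2^j$ with the same left end is bad. For a large fixed $j_0$, the expected number of bad pieces with $j\ge j_0$ is at most
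\[
C\sum_{j\ge j_0}\big(2^{-j}|I_j|+1\big)q(c2^j)=Cc\sum_{j\ge j_0}\frac{|I_j|}{T(c2^j)}+C\sum_{j\ge j_0}q(c2^j).
\]
This is finite by \eqref{dyadic} and Lemma~\ref{l:T}$(iii)$. Therefore the sum $\Xi$ of $|\bar S_k-\bar S_{k-1}|$ over all $k$ in bad pieces is a.s.\ finite. It does not depend on $\eps$.

Now take any $\eps\in(0,1]$. If $1\le k\le n_\eps$, then $\eps_k\ge\eps$, so $k$ lies in a piece of weight at most $1/\eps$. Consider a window of length at most $1/\eps$ in $[1,n_\eps]$. The full-length pieces inside it have total weight at most $1/\eps$. The pieces containing its two ends have total weight at most $2/\eps$. The short pieces that meet it have distinct weights, with sum at most $2/\eps$. Hence $\Delta_\eps\le\eps\Xi+10\beta$ for all $\eps$ simultaneously. It remains to let $\beta\downarrow0$ along a sequence.
\end{proof}

\section{Admissible Time Scales}\label{a:suff}

\begin{proof}[Proof of Theorem~\ref{t:suff}]
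We work under \cond{M} and omit the superscript $\eps$. Fix $\delta>0$. Choose $a>0$ with $\{V\le4a\}\subset B(m,\delta)$, and $\bar a\ge4a$ with $K\subset Q:=\{V\le\bar a\}$. Choose $r_0>0$ such that the closed $r_0$-neighborhood $Q'$ of $Q$ lies in $D$ and
\begin{equation}\label{Vosc}
|V(z)-V(y)|\le a\qquad\text{for }y\in Q,\ |z-y|\le r_0.
\end{equation}
Let $G\ge1$ bound $|g|$ on $Q'$. On the compact set $Q''=Q'\cap\{V\ge a\}$ we have $\ip{\nabla V}g\ge\gamma$ and $|\nabla V|\le\Lambda$ for some $\gamma,\Lambda>0$. Put $\beta=\min\{1,\gamma/(4\Lambda)\}$. Choose $r\in(0,r_0]$ such that $\bar\omega(Q',2r)\le\beta/3$ and
\[
|\nabla V(z)-\nabla V(y)|\le\frac\gamma{12G}\qquad\text{for }y,z\in Q'',\ |z-y|\le r.
\]
Let $t=\min\{1,r/(2G)\}$ and $L=\lfloor t/\eps\rfloor$, and let $F\subset Q$ be a finite $r$-net of $Q$.

Apply Lemma~\ref{l:win} to the finitely many sequences $Z_k=\xi_k(z)$, $z\in F$, and $Z_k=\omega_k(Q',2r)$. Let $\Omega_\eps$ be the event that all the corresponding $\Delta_\eps$ are at most $\beta\eps L/3$. Since $\eps L\to t$, we have $\PP(\Omega_\eps)\to1$ if $n\in\Np$. If $n\in\Nas$, then a.s.\ $\Omega_\eps$ holds for all small $\eps$. It therefore suffices to prove that $R_\eps\le\delta$ on $\Omega_\eps$ for small $\eps$. The rest of the argument is deterministic.

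Suppose that $y=x_k\in Q$. We claim that, for $l\le L$ with $k+l\le n_\eps$,
\begin{equation}\label{local}
\Big|\sum_{j=k+1}^{k+l}\xi_j(x_{j-1})\Big|\le\beta L,\qquad|x_{k+l}-y|\le2G\eps L\le r.
\end{equation}
Pick $z\in F$ with $|z-y|\le r$ and use induction on $l$. If $x_k,\dots,x_{k+l-1}$ are within $r$ of $y$, the norm of the sum is at most
\[
\Big|\sum_{j=k+1}^{k+l}\xi_j(z)\Big|+\sum_{j=k+1}^{k+l}\omega_j(Q',2r)\le\frac{\beta L}3+\Big(\frac{\beta L}3+L\bar\omega(Q',2r)\Big)\le\beta L.
\]
Then $|x_{k+l}-y|\le\eps L(G+\beta)\le2G\eps L$, which proves \eqref{local}.

Let $k+L\le n_\eps$. If $V(y)<2a$, then $V(x_{k+L})\le3a$ by \eqref{Vosc}. If $V(y)\ge2a$, the closed ball of radius $r$ about $y$ lies in $Q''$. Hence $\ip{\nabla V(y)}{g(x_j)}\ge11\gamma/12$ for $k\le j<k+L$. The mean value theorem and \eqref{local} give
\[
V(x_{k+L})-V(y)\le\ip{\nabla V(y)}{x_{k+L}-y}+\frac{\gamma\eps L}6
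\le\eps L\Big(-\frac{11\gamma}{12}+\Lambda\beta+\frac\gamma6\Big)\le-\frac{\gamma\eps L}2.
\]
By induction, $V(x_{iL})\le\max\{3a,\bar a-i\gamma\eps L/2\}$ whenever $iL\le n_\eps$, for every $x_0\in K$. Using \eqref{Vosc} and \eqref{local} between these times, we obtain $V(x_k)\le4a$ for $(2\bar a/\gamma+1)/\eps\le k\le n_\eps$. Since $\eps k_\eps\to\infty$, this gives $R_\eps\le\delta$ for small $\eps$.
\end{proof}

\section{Optimality of the Time Scales}\label{a:nec}

\begin{proof}[Proof of Theorem~\ref{t:nec}]
We prove $(2)$ and $(3)$ first. Either of their alternative hypotheses provides $b,r>0$ such that
\[
H(b)>0,\qquad|g|\le b/20\ \text{ on }B(m,r).
\]
Let $c$ be a constant for which the relevant criterion fails. In part $(2)$ this means that $n_\eps\ge\eta T(c/\eps)$ along a sequence $\eps\downarrow0$, for some $\eta>0$. In part $(3)$ it means that the series in \eqref{dyadic} diverges. With $C_0$ from Lemma~\ref{l:low}, fix $t>0$ such that $C_0t\le c$ and $\rho:=bt/10\le r$. We write $\PP_y$ for the law of \eqref{sgd} started at $y$.

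Let $t/4\le\eps L\le t$. If $x_0^\eps,\dots,x_L^\eps$ all lie in $B(m,\rho)$, then $|S_l|\le2\rho/\eps+bL/20<bL$ for all $l\le L$. Therefore
\begin{equation}\label{exit}
\inf_{y\in\RR^d}\PP_y\Big(\max_{0\le l\le L}|x_l^\eps-m|\ge\rho\Big)\ge\pi_L.
\end{equation}

\emph{Part $(2)$.} Take $L=\lfloor t/\eps\rfloor$. For small $\eps$ we have $\pi_L\ge L/(2T(c/\eps))$, and $[n_\eps/2,n_\eps]$ contains at least $n_\eps/(4L)$ consecutive windows of length $L$. By \eqref{exit} and the Markov property, along the chosen sequence,
\begin{equation}\label{stay}
\PP\Big(\max_{n_\eps/2\le k\le n_\eps}|x_k^\eps-m|<\rho\Big)\le\exp\Big(-\frac{n_\eps\pi_L}{4L}\Big)\le e^{-\eta/8}.
\end{equation}

\emph{Part $(3)$.} Let $|g(y)|\le G(1+|y-m|)$. We first show that a quick return to $m$ is unlikely. Suppose that $t/4\le\eps L\le t$, $|x_0^\eps-m|\ge\rho$ and $\eps\max_{l\le L}|S_l|\le\rho/20$. If $|x_l^\eps-m|<\rho$ for some $l\le L$, let $s<l$ be the last earlier time with $|x_s^\eps-m|\ge\rho$. Then, for small $\eps$,
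\begin{align*}
|x_l^\eps-m|&\ge|x_s^\eps-m-\eps g(x_s^\eps)|-\eps\sum_{s<j<l}|g(x_j^\eps)|-\eps|S_l-S_s|\\
&\ge(1-\eps G)\rho-\eps G-\frac\rho2-\frac\rho{10}\ge\frac\rho4.
\end{align*}
By the strong law of large numbers, the condition on $S$ has probability at least $1/2$ for small $\eps$. Together with \eqref{exit} and the strong Markov property, this yields
\begin{equation}\label{endpoint}
\inf_{y\in\RR^d}\PP_y\big(|x_L^\eps-m|\ge\rho/4\big)\ge\pi_L/2.
\end{equation}

For each large $j$, put $L_j=\lfloor t2^j\rfloor$ and place $\lfloor|I_j|/L_j\rfloor$ disjoint blocks of length $L_j$ in $I_j$. Let $k_1<k_2<\dots$ be the right ends of all these blocks. For $k_i\in I_j$ choose $\eps(i)\in(2^{-j-1},2^{-j}]$ with $n_{\eps(i)}\ge k_i$, which is possible by the definition of $I_j$. Then $t/4\le\eps(i)L_j\le t$. Let
\[
E_i=\big\{|x_{k_i}^{\eps(i)}-m|\ge\rho/4\big\}\in\cF_{k_i}.
\]
Since $k_{i-1}\le k_i-L_j$, inequality \eqref{endpoint} gives $\PP(E_i\mid\cF_{k_{i-1}})\ge L_j/(4T(c2^j))$. The sum of these lower bounds is at least
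\[
\sum_{j\text{ large}}\frac{|I_j|-L_j}{4T(c2^j)}=\infty,
\]
by the choice of $c$ and Lemma~\ref{l:T}$(iii)$. By L\'evy's conditional Borel--Cantelli lemma,
\begin{equation}\label{io}
\PP(E_i\text{ occurs for infinitely many }i)=1.
\end{equation}
Continuity of $n$ has not been used so far. If $n$ is continuous, we may take $\eps(i)=\eps_{k_i}<1$, and then $n_{\eps(i)}=k_i$. Now \eqref{io} proves $(3)$.

\emph{Part $(1)$.} Let $m=0$, fix $b>0$ with $H(b)>0$, put $r=b/20$, and choose $c,t,\rho$ as above. Take a smooth $\chi:[0,\infty)\to[-1,1]$ that equals $1$ near zero and $-1$ on $[\rho/8,\infty)$. Let $f(y)=\int_0^{|y|}s\chi(s)\,ds$, so that $g(y)=\chi(|y|)y$. Since $|g(y)|\le|y|$, we have \eqref{stay} if $n\notin\Np$, and \eqref{io} if $n\notin\Nas$.

Start from a point $y$ with $|y|\ge\rho/4$. Up to and including the first entrance into $B(0,\rho/8)$,
\[
x_l^\eps=(1+\eps)^l(y+J_l),\qquad J_l=\eps\sum_{j=1}^l(1+\eps)^{-j}\xi_j.
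\]
For each $\beta>0$ the strong law gives an a.s.\ finite $\Xi$ with $|S_j|\le\Xi+\beta j$ for all $j$. Summation by parts gives
\[
|J_l|\le\eps(1+\eps)^{-l}|S_l|+\eps^2\sum_{j=1}^{l-1}(1+\eps)^{-j-1}|S_j|\le\eps\Xi+\beta.
\]
Thus $\sup_l|J_l|\to0$ a.s., and
\[
\kappa(\eps):=\sup_{|y|\ge\rho/4}\PP_y\big(|x_l^\eps|<\rho/8\text{ for some }l\big)\to0.
\]
If $n\notin\Np$, then \eqref{stay} and the strong Markov property give $\limsup_{\eps\downarrow0}\PP(|\xn|\ge\rho/8)\ge1-e^{-\eta/8}$. If $n\notin\Nas$, decompose according to the first $i\ge i_0$ for which $E_i$ occurs. It exists a.s.\ by \eqref{io}, and the noise after time $k_i$ is independent of $\cF_{k_i}$. Since $n_{\eps(i)}\ge k_i$,
\[
\PP\big(|\xn|\ge\rho/8\text{ for some }\eps=\eps(i),\ i\ge i_0\big)\ge1-\sup_{i\ge i_0}\kappa(\eps(i)).
\]
Letting $i_0\to\infty$, we get $\limsup_{\eps\downarrow0}|\xn|\ge\rho/8$ a.s.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:expl}]
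Let $\nu(y)=\#\{k:1/\eps_k<y\}$. Since $N$ is nondecreasing,
\begin{equation}\label{count}
N(y/2)-1\le\nu(y)\le N(y),\qquad\sum_kH(c/\eps_k)=\EE\,\nu(Y/c).
\end{equation}
Together with $H\le1/T$, this proves the implications from left to right in \eqref{crit1} and \eqref{crit2}.

\emph{Case $(a)$.} There are $C,\alpha$ such that $H(v)\le C(u/v)^\alpha H(u)$ for $1\le v\le u$. In particular, $e^{-u}=O(uH(u))$. With $s=u/v$ we have
\[
h(v)^s\le e^{1-s}vH(v)\le Ce^{1-s}s^\alpha\,uH(u).
\]
Hence $1/T(u)=O(H(u))$, and therefore $1/T(cu)=O(H(u))$ for each $c>0$. So $n_\eps H(1/\eps)\to0$ implies $n\in\Np$. By \eqref{count}, $\EE N(Y)<\infty$ implies $n\in\Nas$.

\emph{Case $(b)$.} Fix $B\ge1$, and put $R(u)=N(u)/u$ and $\phi(v)=N(Bv)H(v)$. The right side of \eqref{crit1} implies $\phi(v)\to0$. So does the right side of \eqref{crit2}, because $\phi(v)\le\EE[N(BY);Y>v]$. Choose $v_1\ge1$ such that on $[v_1,\infty)$ the monotonicity assumptions hold and $\phi\le e^{-1}$. Redefine $\phi$ as zero below $v_1$. For $v_1\le v\le u$ we have $h(v)\le\phi(v)/R(Bv)$ and $R(Bv)^{u/v}\ge R(Bu)$. With $\Phi$ as in Lemma~\ref{l:T}, it follows that
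\begin{equation}\label{NT}
\frac{N(Bu)}{T(u)}=BR(Bu)q(u)\le BR(Bu)e^{-u/v_1}+B\Phi(u).
\end{equation}
The first term decays exponentially, since $R(u)=e^{o(u)}$, and the second tends to zero. As $B$ is arbitrary, $n\in\Np$.

Now assume the right side of \eqref{crit2}. Since $N(u)\le N(2u)/2$ for large $u$,
\[
\sum_i\phi_i\le\EE\sum_{i\ge0:\,2^i<Y}N(B2^{i+1})\le\mathrm{const}+2\,\EE N(2BY)<\infty.
\]
By \eqref{NT} and Lemma~\ref{l:T}$(ii)$, $\sum_jN(B2^j)/T(2^j)<\infty$. Take $B=2/c$ and use $|I_j|\le\nu(2^{j+1})\le N(2^{j+1})$. Then \eqref{dyadic} gives $n\in\Nas$.

\emph{Proof of \eqref{crit3}.} First, $\Nas\subset\Np$ for every $H$. Indeed, the terms of the series defining $\Nas$ are eventually nonincreasing, so $k/T(c/\eps_k)\to0$. It remains to take $k=\lfloor n_\eps\rfloor$, for which $\eps_k\ge\eps$. Second, $T(u)\le ue^u$ shows that $n\in\Np$ implies $\eps\ln n_\eps\to0$. Finally, let $\eps\ln n_\eps\to0$, so that $\eps_k\ln k\to0$. The exponential moment gives $c_0\in(0,1]$ with $h(v)\le e^{-c_0v}$ for all $v\ge1$, whence $T(u)\ge e^{c_0u}$. Thus $1/T(c/\eps_k)\le k^{-2}$ for large $k$, and $n\in\Nas$.
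\end{proof}

\section{Oscillations Around a Minimum}\label{a:rate}

We use the following case of the G\"artner--Ellis theorem \citep[Theorem 2.3.6]{DZ}. Let $s_i\to\infty$, and let $G_i$ be random vectors such that $s_i^{-1}\ln\EE e^{s_i\ip\lambda{G_i}}\to\Lambda(\lambda)$ for all $\lambda\in\RR^d$, where $\Lambda$ is finite and differentiable. Then, for every open set $O$ and every $z\in O$,
\[
\liminf_is_i^{-1}\ln\PP(G_i\in O)\ge-\sup_\lambda\big(\ip\lambda z-\Lambda(\lambda)\big).
\]

\begin{proof}[Proof of Theorem~\ref{t:rate}]
Put $a(u)=\sqrt{2(p-1)u\ln u}$ and $X_k^\eps=(x_k^\eps-m)/\eps$, so that $\zeta_\eps=X^\eps_{\lfloor n_\eps\rfloor}/a(1/\eps)$. For fixed $M>0$, the number of $k$ with $Ma(k^{1/p})<y$ is of exact order $(y^2/\ln y)^p$ as $y\to\infty$. Hence, for each $M>0$,
\begin{equation}\label{laisum}
\eqref{lai}\iff\sum_kH\big(Ma(k^{1/p})\big)<\infty.
\end{equation}

\emph{Part $(2)$.} For large $s$ and every $y\in\RR^d$, the cases $|y|\le2s$ and $|y|>2s$ give
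\[
\PP(|y+\xi_1|>s)\ge\min\{H(3s),1-H(s)\}=H(3s).
\]
For $\eps=k^{-1/p}$ we have $n_\eps=k$, and $X_k^\eps-\xi_k$ is $\cF_{k-1}$-measurable. So, for large $k$,
\[
\PP\big(|\zeta_{k^{-1/p}}|>M\bigm|\cF_{k-1}\big)\ge H\big(3Ma(k^{1/p})\big).
\]
By \eqref{laisum} and the conditional Borel--Cantelli lemma, $\limsup|\zeta_\eps|\ge M$ a.s.\ for every $M$.

\emph{Part $(1)$.} Condition \eqref{lai} implies $\EE|\xi_1|^{p+1}<\infty$. By \eqref{laisum} and the Borel--Cantelli lemma, it also implies
\begin{equation}\label{maxjump}
\max_{k\le2u^p}|\xi_k|=o(a(u))\quad\text{a.s.}
\end{equation}
From now on $u\to\infty$ along the grid $\{e^{\sqrt i}:i\ge1\}$, and $u_+$ is the grid point after $u$. Then $u_+/u\to1$, $u_+^p-u^p=u^{p-o(1)}$, and $\sum_uu^{-\kappa}<\infty$ for every $\kappa>0$. Let $\mu$ be the least eigenvalue of $A$, and define
\[
\Pi=I-A/u,\qquad U_k=\sum_{j=1}^k\Pi^{k-j}\xi_j.
\]
For large $u$ we have $\|\Pi\|\le1-\mu/u$. We first study this linear recursion and then compare it with SGD.

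\emph{Step 1: truncation.} Let $\tau=\sqrt u/\ln u$ and $\ell=\lceil u\ln^2u\rceil$, so that $\|\Pi\|^\ell\le e^{-\mu\ln^2u}$. Let $\bar\xi_j$ be $\xi_j\ind\{|\xi_j|\le\tau\}$ minus its mean, and define $\bar U_k$ like $U_k$ with $\bar\xi$ in place of $\xi$. We claim that
\begin{equation}\label{trunc}
\max_{k\le2u^p}|U_k-\bar U_k|=o(a(u))\quad\text{a.s.}
\end{equation}
The centering contributes at most $(u/\mu)\EE[|\xi_1|;|\xi_1|>\tau]=O(u\tau^{-p})=o(\sqrt u)$. Next, $\ell H(\tau)\le u^{-(p-1)/2+o(1)}$. The probability that some $\ell$ consecutive indices in $[1,2u^p]$ include at least $J$ with $|\xi_j|>\tau$ is at most $2u^p(\ell H(\tau))^J$. For a large fixed $J$ this is $O(1/u)$, which is summable over the grid. So a.s., for large $u$, the terms with $|\xi_j|>\tau$ contribute at most $(J+2u^p\|\Pi\|^\ell)\max_{j\le2u^p}|\xi_j|$. Now \eqref{maxjump} gives \eqref{trunc}.

\emph{Step 2: exponential moments.} Let $s=2(p-1)\ln u$ and $\theta=s/a(u)$. Then $\theta^2=s/u$ and $\theta\tau\to0$. The covariance matrix $\bar\Sigma$ of $\bar\xi_1$ tends to $\Sigma$. Summing geometric series in an eigenbasis of $A$ shows that $u^{-1}\sum_{0\le j<l}\Pi^j\bar\Sigma\Pi^j\to\Gamma$, both for $l=\ell$ and for $l=\infty$. A centered variable $W$ with $|W|\le\kappa\le1$ satisfies $\ln\EE e^W=\frac12(1+O(\kappa))\EE W^2$. Hence, for each $\lambda\in\RR^d$,
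\begin{equation}\label{mgf}
\sum_{0\le j<l}\ln\EE e^{\theta\ip\lambda{\Pi^j\bar\xi_1}}=s\Big(\frac12\ip\lambda{\Gamma\lambda}+o(1)\Big),\qquad l\in\{\ell,\infty\}.
\end{equation}
All terms of this sum are nonnegative, by Jensen's inequality.

\emph{Step 3: upper bound.} Fix $\eta>0$ and $\lambda$ with $\ip\lambda{\Gamma\lambda}\le1$. For fixed $k'$, the sequence $\Pi^{k'-k}\bar U_k=\sum_{j\le k}\Pi^{k'-j}\bar\xi_j$, $k\le k'$, is a martingale. Doob's inequality and \eqref{mgf} give, uniformly in $k'$,
\[
\PP\Big(\max_{k\le k'}\ip\lambda{\Pi^{k'-k}\bar U_k}>(1+\eta)a(u)\Big)\le e^{-s(1/2+\eta-o(1))}=u^{-(p-1)(1+2\eta)+o(1)}.
\]
Let $k'$ run over the multiples of $\lceil u/\ln u\rceil$ up to $3u^p$. There are $u^{p-1+o(1)}$ of them, so a.s.\ none of these events occurs for large $u$.

The set $\cE$ is the intersection of the half-spaces $\{z:\ip\lambda z\le1\}$ over all $\lambda$ with $\ip\lambda{\Gamma\lambda}\le1$. By compactness, any neighborhood of $\cE$ contains the intersection of finitely many sets $\{z:\ip\lambda z\le1+\eta\}$ with such $\lambda$ and some $\eta>0$. For each $k\le2u^p$ take the least $k'\ge k$ from our list. Then $\Pi^{k-k'}\to I$ uniformly in $k$. Together with \eqref{trunc}, this proves
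\begin{equation}\label{upper}
\max_{k\le2u^p}\operatorname{dist}\big(U_k/a(u),\cE\big)\to0\quad\text{a.s.}
\end{equation}

\emph{Step 4: lower bound.} Fix $z=\Gamma^{1/2}w$ with $|w|<1$, and $\eta>0$. For $k\ge\ell$ let $G_k=\sum_{0\le j<\ell}\Pi^j\bar\xi_{k-j}$. Then $|\bar U_k-G_k|\le2\tau(u/\mu)\|\Pi\|^\ell\to0$. We have $\ip\lambda z-\frac12\ip\lambda{\Gamma\lambda}\le|w|^2/2$ for all $\lambda$. So \eqref{mgf} and the G\"artner--Ellis theorem give
\[
\PP\big(|G_k/a(u)-z|<\eta\big)\ge u^{-(p-1)|w|^2-o(1)}.
\]
The interval $[u^p,u_+^p)$ contains $u^{p-1-o(1)}$ multiples of $\ell$, and the corresponding $G_k$ are i.i.d. The probability that none of them satisfies $|G_k/a(u)-z|<\eta$ is at most $\exp(-u^{(p-1)(1-|w|^2)-o(1)})$, which is summable over the grid. With \eqref{trunc} we obtain
\begin{equation}\label{lower}
\min_{u^p\le k<u_+^p}|U_k/a(u)-z|\to0\quad\text{a.s.}
\end{equation}

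\emph{Step 5: comparison with SGD.} Given a small $\eps$, take the grid point with $u\le1/\eps<u_+$. Put $n=\lfloor\eps^{-p}\rfloor\le2u^p$ and $k_0=\lceil n/2\rceil$. Since $\EE|\xi_1|^p<\infty$, Theorem~\ref{t:suff} and Corollary~\ref{c:expl} give $\max_{k_0\le k\le n}|x_k^\eps-m|\to0$ a.s. As $\eps u\to1$, there are random $\eta_\eps$, tending to zero a.s., such that
\[
|g(x_k^\eps)-AX_k^\eps/u|\le\eta_\eps|X_k^\eps|/u,\qquad k_0\le k\le n.
\]
By \eqref{sgd}, $X_{k+1}^\eps-U_{k+1}=\Pi(X_k^\eps-U_k)-(g(x_k^\eps)-AX_k^\eps/u)$. Once $\eta_\eps\le\mu/2$, it follows that
\[
|X_{k+1}^\eps-U_{k+1}|\le\Big(1-\frac\mu{2u}\Big)|X_k^\eps-U_k|+\frac{\eta_\eps}u|U_k|,\qquad k_0\le k<n.
\]
We have $|X_{k_0}^\eps|=o(u)$, and $\max_{k\le n}|U_k|=O(a(u))$ by \eqref{upper}. Therefore, a.s.,
\[
|X_n^\eps-U_n|\le O(u)\,e^{-\mu(n-k_0)/(2u)}+\frac{2\eta_\eps}\mu\max_{k\le n}|U_k|=o(a(u)).
\]
Since $a(1/\eps)/a(u)\to1$, this means that $\zeta_\eps-U_n/a(u)\to0$ a.s.\ as $\eps\downarrow0$.

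By \eqref{upper}, $\zeta_\eps$ is bounded as $\eps\downarrow0$ and all its limit points lie in $\cE$. Every integer in $[u^p,u_+^p)$ equals $\eps^{-p}$ for some $\eps$ with $u\le1/\eps<u_+$. So \eqref{lower}, applied to a countable dense set of $w$, shows that the limit points are dense in $\cE$. The set of limit points is closed, and hence it equals $\cE$.
\end{proof}

\end{document}
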